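# A Kernel Characterisation of Soft-DTW Divergences for Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The soft-DTW divergence is a widely used loss between time series, but it has not been known for which ground costs it is non-negative. We settle this question for every symmetric cost $c$ on an arbitrary set and every temperature $\gamma$: the divergence is non-negative if and only if $1/(1+e^{c/\gamma})$ is a positive definite kernel. The proof writes soft-DTW in terms of an independent coupling and extracts a new kernel from it, in a way that resembles the treatment of behavioural metrics by Castro et al. (2023). For non-negative costs that vanish on the diagonal, we also show that whenever the criterion fails, the divergence tends to $-\infty$ linearly in the length of the series. Finally, we give continuously differentiable costs that are valid in all dimensions and at all temperatures, and prove that no non-zero cost with a Lipschitz gradient has this property.

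## 1 Introduction

Many learning problems require a loss between time series that may differ in length and speed. Dynamic time warping (Sakoe & Chiba, 1978) provides one by minimising a ground cost $c$ over all alignments of the two series. Soft-DTW (Cuturi & Blondel, 2017) replaces this minimum by a soft minimum at temperature $\gamma$, which makes the loss suitable for gradient methods.

The smoothing gives each series a non-zero distance to itself. Blondel et al. (2021) corrected for this by subtracting half of each self-distance, and called the result the *soft-DTW divergence*. The correction serves its purpose only if the divergence is non-negative. Otherwise, a model can achieve a lower loss by distorting its target than by reproducing it.

A sufficient condition has long been available. If $\chi=1/(1+e^{c/\gamma})$ is positive definite, then so is the *global alignment kernel* underlying soft-DTW (Cuturi et al., 2007), and non-negativity follows by Cauchy–Schwarz. Non-negativity appears to ask for much less, since it involves only the $2\times2$ minors of that kernel. Indeed, Blondel et al. (2021) conjectured that it holds for the squared Euclidean cost, while showing that $\chi$ is not positive definite in that case. Their conjecture was recently refuted by counterexample (arXiv:2612.28056). This decides one cost, and leaves three general questions:

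1. For which costs and temperatures is the divergence non-negative?
2. When it is not, can the violation be negligible relative to the length of the series?
3. Since $\gamma$ is usually tuned, is there a differentiable cost that works at every temperature?

We answer all three using an approach that has a parallel in reinforcement learning. The MICo distance (Castro et al., 2021) also has non-zero self-distances, and is corrected in the same way. Castro et al. (2023) analysed the corrected distance by showing that it is induced by a kernel, which is lifted to distributions through the independent coupling. We show that, to first order, the same is true of the soft-DTW divergence between series that are constant outside a short segment. We then use the correspondence in the opposite direction, deducing positive definiteness from non-negativity. Our contributions are as follows.

- We define a kernel $B$ on series that governs the divergence between such nearly constant series (Section 3.1).
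- We prove that the divergence is non-negative if and only if $\chi$ is positive definite, even if only series of equal length are compared (Section 3.2).
- We prove that otherwise the divergence is negative at a linear rate (Section 3.3).
- We deduce that non-negativity alone forces a Hilbert space embedding (Section 3.4).
- We decide the validity of several common costs, determine how smooth a cost can be if it is valid at all temperatures, and correct a published validity claim (Section 4).

## 2 Background

### 2.1 Soft dynamic time warping

A *series* over a set $\mathcal X$ is a non-empty finite sequence of points of $\mathcal X$. We write $|x|$ for the length of $x$, $xy$ for concatenation, and $x^r$ for $r$ concatenated copies of $x$.

A *cost* is a symmetric function $c:\mathcal X\times\mathcal X\to\mathbb R$. It is *standard* if $c\ge0$ and $c(a,a)=0$ for all $a$, as assumed by Blondel et al. (2021). For $\gamma>0$, put
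$$k=e^{-c/\gamma},\qquad \chi=\frac{k}{1+k}=\frac1{1+e^{c/\gamma}}\in(0,1).$$

An *alignment* of $x$ and $y$ is a lattice path from $(1,1)$ to $(|x|,|y|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. The global alignment kernel and soft-DTW are
$$K(x,y)=\sum_{\text{alignments }\pi}\ \prod_{(i,j)\in\pi}k(x_i,y_j),\qquad \mathrm{sdtw}_\gamma(x,y)=-\gamma\log K(x,y).$$

### 2.2 The soft-DTW divergence

For a function $U$ of two arguments, let $\Pi U(x,y)=U(x,y)-\frac12U(x,x)-\frac12U(y,y)$. This is the reduction operator of Castro et al. (2021).

**Definition 1** (Blondel et al., 2021). The soft-DTW divergence is
$$D_\gamma(x,y)=\Pi\,\mathrm{sdtw}_\gamma(x,y)=\gamma\log\frac{\sqrt{K(x,x)K(y,y)}}{K(x,y)}.$$

We call $c$ *valid at temperature $\gamma$* if $D_\gamma(x,y)\ge0$ for all series $x,y$. We will often use that $D_\gamma$ is unchanged when $K(x,y)$ is multiplied by $f(x)f(y)$ for a positive function $f$.

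### 2.3 Positive definite kernels

A symmetric function is *positive definite* if all its finite Gram matrices are positive semidefinite. This property is preserved by sums and pointwise limits. We use the following classical facts (Berg et al., 1984; Schilling et al., 2012).

- **(F1)** For continuous even $f$ on $\mathbb R^d$, the function $f(a-a')$ is positive definite if and only if $f$ is the Fourier transform of a finite positive measure. For integrable $f$, this means $\hat f\ge0$ (Bochner).
- **(F2)** For continuous $f$ on $[0,\infty)$, the function $f(\|a-a'\|_2^2)$ is positive definite on $\mathbb R^d$ for every $d$ if and only if $f$ is completely monotone (Schoenberg).
- **(F3)** The completely monotone functions are the Laplace transforms of positive measures, and the non-zero ones are log-convex. If $h\ge0$ and both $f$ and $h'$ are completely monotone, then so is $f\circ h$.
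- **(F4)** A standard cost is of *negative type* if $\sum_{i,j}\lambda_i\lambda_jc(a_i,a_j)\le0$ whenever $\sum_i\lambda_i=0$. In that case $c(a,a')=\|\varphi(a)-\varphi(a')\|^2$ for a map $\varphi$ into a Hilbert space (Schoenberg).

For $\mathbf i\in\{1,2,\dots\}^{|x|}$, let $x[\mathbf i]$ be the series obtained by repeating each entry $x_t$ exactly $\mathbf i_t$ times.

**Proposition 2** (Cuturi et al., 2007). *For every cost,*
$$K(x,y)=\sum_{\mathbf i,\mathbf j\,:\,|x[\mathbf i]|=|y[\mathbf j]|}\ \prod_t\chi\big(x[\mathbf i]_t,\,y[\mathbf j]_t\big).\tag{1}$$
*If $\chi$ is positive definite, then so is $K$.*

We recall the argument. A pair $(\mathbf i,\mathbf j)$ in (1) is an alignment together with a positive multiplicity for each of its cells, and $\sum_{l\ge1}\chi^l=k$. If $\chi$ has a feature map $\varphi$ into $\mathcal H$, then (1) shows that $K$ has the feature map
$$\Phi(x)=\sum_{\mathbf i}\bigotimes_t\varphi(x[\mathbf i]_t)\ \in\ \bigoplus_{n\ge1}\mathcal H^{\otimes n}.\tag{2}$$

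### 2.4 Prior work on the positivity of alignment scores

Cuturi (2011) reported numerical evidence that $\chi$ is not positive definite for Gaussian $k$, and Blondel et al. (2021) proved this. They also proved that the absolute value cost on $\mathbb R$ is valid.

Two recent results are closest to ours. Tanaka (2026) proved the converse of Proposition 2: if $K$ is positive definite on all series, then so is $\chi$. This does not decide the sign of $D_\gamma$, and Tanaka's indefinite $4\times4$ Gram matrix has all of its $2\times2$ principal minors positive. The preprint arXiv:2612.28056 gives counterexamples to the conjecture of Blondel et al., for both the divergence and its "sharp" variant. We claim neither result as new. To our knowledge, no characterisation of the valid costs has been given before.

The same correction is used for entropic optimal transport, where Feydy et al. (2019) prove non-negativity under a positive definiteness assumption on $k$ itself.

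## 3 Defect kernels

We study series that are constant apart from a short segment, which we call a *defect*. The interaction between two defects defines a kernel $B$, and a non-negative divergence makes the squared distance induced by $B$ non-negative. For a general kernel this is much weaker than positive definiteness. However, $B$ is additive over well-separated defects, so its induced distances approximate all of its integer quadratic forms.

### 3.1 Definition

Fix a finite set $F\subseteq\mathcal X$ and a *base point*, by which we mean a point $o\in F$ such that
$$\chi(a,a')\le\chi(o,o)=:\theta^2\qquad\text{for all }a,a'\in F.$$
Here $0<\theta<1$. For a standard cost, every point is a base point and $\theta^2=1/2$. Define
$$\alpha(a)=\frac{\chi(a,o)}{\theta}\in(0,\theta],\qquad g(a,a')=\frac{\chi(a,a')}{\alpha(a)\alpha(a')},\qquad Z(x)=\prod_{t}\frac{\alpha(x_t)}{1-\alpha(x_t)}.$$
Since $\alpha(o)=\theta$, we have
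$$g(a,o)=g(o,a)=1\qquad\text{for all }a\in F.\tag{3}$$

The *stretch* of a series $x$ over $F$ is the random series $X=x[\mathbf i]$, where the $\mathbf i_t$ are independent and $\mathbb P(\mathbf i_t=l)=(1-\alpha(x_t))\alpha(x_t)^{l-1}$. A given $\mathbf i$ has probability $\prod_t\alpha(x[\mathbf i]_t)/Z(x)$, so (1) becomes
$$\kappa(x,y):=\frac{K(x,y)}{Z(x)Z(y)}=\mathbb E\Big[\mathbf 1\{|X|=|Y|\}\prod_tg(X_t,Y_t)\Big].\tag{4}$$
The stretches $X$ and $Y$ are independent, even when $x=y$. Thus $\kappa$ is a lifting through the independent coupling, as in Castro et al. (2023), and $D_\gamma=-\gamma\,\Pi\log\kappa$.

Given series $u,v$ over $F$, extend both by $o$ to sequences indexed by $\mathbb Z$, and put
$$G_j(u,v)=\prod_{t\in\mathbb Z}g(u_t,v_{t+j}),\qquad b(u,v)=\sum_{j\in\mathbb Z}\big(G_j(u,v)-1\big).$$
By (3), only the shifts $-|u|<j<|v|$ contribute to $b$. Adding copies of $o$ at either end of $u$ or $v$ leaves $b$ unchanged.

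**Definition 3.** The *defect kernel* is $B(w,w')=\mathbb E[b(W,W')]$, where $W$ and $W'$ are independent stretches of $w$ and $w'$.

This is analogous to a second virial coefficient in statistical mechanics. It is symmetric, and satisfies $B(o,w')=0$ and $B(wo,w')=B(w,w')$. The following lemma shows that it is finite, and will control our error terms.

**Lemma 4.** *Fix two finite lists of series over $F$ and stretch all their members independently. Let $L$ be the total length of the stretches. Consider partial matchings between the positions of the stretches in the first list and those in the second, and let $G^*\ge1$ be the largest product of $g$ over the pairs of such a matching. Then $\mathbb E[L^qG^*]<\infty$ for all $q\ge0$.*

*Proof.* The probability of a given choice of repetition counts is a constant times the product of $\alpha$ over all $L$ positions. Multiply this product by the product of $g$ over a matching. Each matched pair then contributes a value of $\chi$, which is at most $\theta^2$. Each unmatched position contributes a value of $\alpha$, which is at most $\theta$. The result is therefore at most $\theta^L$. The number of choices with total length $L$ is polynomial in $L$, so the sum converges. ∎

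For two single series, the same argument gives
$$|b(u,v)|\prod_t\alpha(u_t)\prod_t\alpha(v_t)\le(|u|+|v|)\,\theta^{|u|+|v|}.\tag{5}$$

Let $p_n$ be the probability mass function of $S-T$, where $S$ and $T$ are the lengths of two independent stretches of $o^n$. We need a routine estimate, proved in Appendix A.

**Lemma 5.** *We have $p_n(0)=\Theta(n^{-1/2})$, and $0\le1-p_n(j)/p_n(0)\le Cj^2/n$ for all $j\in\mathbb Z$. The constants depend only on $\theta$.*

In particular,
$$\tau_n:=\frac{p_n(0)^2}{p_{2n}(0)}=\Theta(n^{-1/2}).$$
We can now identify $B$ as the first correction to $\kappa$ on a long constant background.

**Lemma 6.** *Fix series $w,w'$ over $F$. Uniformly over $n\ge1$, $\ell\ge0$ and integers $n_1,\dots,n_4\in[n,n+\ell]$,*
$$\kappa(o^{n_1}wo^{n_2},\,o^{n_3}w'o^{n_4})=p_{2n}(0)\Big(1+\tau_nB(w,w')+O\big((\ell+1)^2/n\big)\Big).$$

*Proof.* Write the two stretches as $o^SVo^{S'}$ and $o^TV'o^{T'}$. Here $S,S',T,T'$ are lengths of independent stretches of $o^n$, and $V,V'$ are stretches of $o^{n_1-n}wo^{n_2-n}$ and $o^{n_3-n}w'o^{n_4-n}$.

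Let $W,W'$ be the stretches of $w,w'$ inside $V,V'$, and let $L$ and $G^*$ be as in Lemma 4 for this pair. Then $|V|+|V'|=L+L_0$, where $L_0$ is independent of $(W,W')$ and $\mathbb E[L_0^2]=O(\ell^2)$. Put $\Delta=|V|-|V'|$.

If $S-T=j$, the product in (4) is $G_j(V,V')$ by (3), and the lengths agree exactly when $T'-S'=j+\Delta$. Since $\sum_jp_n(j)p_n(j+\Delta)=p_{2n}(\Delta)$, the left-hand side equals
$$\mathbb E[p_{2n}(\Delta)]+\mathbb E\Big[\sum_jp_n(j)\,p_n(j+\Delta)\big(G_j(V,V')-1\big)\Big].$$
By Lemma 5, the first term is $p_{2n}(0)\big(1+O((\ell+1)^2/n)\big)$.

In the second term, at most $L$ shifts contribute. Each of them satisfies $|j|,|j+\Delta|\le L+L_0$ and $|G_j(V,V')-1|\le G^*$. By Lemma 5, this term is
$$p_n(0)^2\Big(\mathbb E[b(V,V')]+O\big(\mathbb E[L(L+L_0)^2G^*]/n\big)\Big).$$
We have $b(V,V')=b(W,W')$, and the last expectation is $O((\ell+1)^2)$ by Lemma 4. The claim follows because $\tau_n=O(1)$. ∎

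Define
$$d_B(w,w')=B(w,w)+B(w',w')-2B(w,w'),$$
which is the squared distance induced by $B$ whenever $B$ is positive definite. Taking logarithms in Lemma 6 gives, for $0\le\ell\le n^{1/5}$ and $n\to\infty$,
$$D_\gamma\big(o^{n+\ell}wo^{n+\ell},\,o^{n+\ell}w'o^{n+\ell}\big)=\frac{\gamma\tau_n}2\,d_B(w,w')+O\big((\ell+1)^2/n\big).\tag{6}$$

### 3.2 Equivalence with positive definiteness

Two further lemmas lead from $d_B$ back to $\chi$. The first says that $B$ is additive over distant defects. It relies on the independent coupling: two copies of the same series are stretched differently, so a single shift is unlikely to align more than one pair of defects.

**Lemma 7.** *For series $w_1,\dots,w_r$ and $w'_1,\dots,w'_{r'}$ over $F$,*
$$\lim_{m\to\infty}B\big(w_1o^mw_2\cdots o^mw_r,\ w'_1o^mw'_2\cdots o^mw'_{r'}\big)=\sum_{i=1}^r\sum_{i'=1}^{r'}B(w_i,w'_{i'}).$$

*Proof.* Let $U,U'$ be the stretches of the two long series. Condition on the stretches $W_i,W'_{i'}$ of the defects, and let $L,G^*$ be as in Lemma 4 for these two lists. The remaining randomness consists of the stretched lengths of the gaps $o^m$. These are independent, and each takes any given value with probability at most $\sqrt{p_m(0)}$, since $p_m(0)$ is the sum of the squares of these probabilities.

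Let $P_i$ and $P'_{i'}$ be the starting positions of $W_i$ in $U$ and of $W'_{i'}$ in $U'$. These two defects overlap at shift $j$ only if $|j-(P'_{i'}-P_i)|<L$. Let $E$ be the event that the $rr'$ numbers $P'_{i'}-P_i$ are pairwise more than $2L$ apart. The difference of any two of them contains some gap length with coefficient $\pm1$. Conditioning on the other gaps and taking a union bound, $E$ fails with conditional probability at most $(rr')^2(4L+1)\sqrt{p_m(0)}$.

On $E$, at most one pair of defects overlaps at each shift, so (3) gives
$$b(U,U')=\sum_{i,i'}b(W_i,W'_{i'}).$$
Whether or not $E$ holds, both sides have absolute value at most $rr'LG^*$. Their expectations therefore differ by $O\big(\sqrt{p_m(0)}\,\mathbb E[L^2G^*]\big)$, which tends to zero. ∎

The second lemma undoes the stretching by a polynomial approximation, in the manner of Runge's theorem. It is the counterpart for $B$ of the result of Tanaka (2026) for $K$.

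**Lemma 8.** *If $B$ is positive definite, then $\chi$ is positive definite on $F$.*

*Proof.* Fix $\rho\in(\theta,1)$, and consider the polynomial
$$q_N(t)=\frac{t}{1+t}\Big(1-\big(1-(1-\rho)(1+t)\big)^N\Big)=\sum_{m=1}^Nq_{N,m}t^m.$$
Substituting $t=z/(1-z)$ gives
$$z-z\Big(\frac{\rho-z}{1-z}\Big)^N=\sum_{l\ge1}e_{N,l}z^l,\qquad\text{where}\quad e_{N,l}=\sum_{m=1}^Nq_{N,m}\binom{l-1}{m-1}.$$
On the circle $|z|=\rho$ we have $|\rho-z|/|1-z|\le2\rho/(1+\rho)<1$. By Cauchy's estimate,
$$\big|e_{N,l}-\mathbf 1\{l=1\}\big|\le\Big(\frac{2\rho}{1+\rho}\Big)^N\rho^{1-l}.\tag{7}$$

Since $B$ is positive definite, so is the following function on $F\times F$:
$$\psi_N(a,a')=\sum_{m,m'=1}^Nq_{N,m}Z(a)^m\;q_{N,m'}Z(a')^{m'}\;B\big(a^m,(a')^{m'}\big).$$
The stretch of $a^m$ equals $a^l$ with probability $\binom{l-1}{m-1}\alpha(a)^l/Z(a)^m$. Hence
$$\psi_N(a,a')=\sum_{l,l'\ge1}e_{N,l}\,e_{N,l'}\,\alpha(a)^l\alpha(a')^{l'}\,b\big(a^l,(a')^{l'}\big).$$
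By (5) and (7), the summands are $O\big((l+l')(\theta/\rho)^{l+l'}\big)$ uniformly in $N$. By dominated convergence, only the term $l=l'=1$ remains in the limit:
$$\lim_{N\to\infty}\psi_N(a,a')=\alpha(a)\alpha(a')\big(g(a,a')-1\big)=\chi(a,a')-\alpha(a)\alpha(a').$$
Thus $\chi$ is a sum of two positive definite functions. ∎

**Proposition 9.** *If $\chi$ is not positive definite on $F$, then there are series $w,w'$ over $F$ with $|w|=|w'|$ and $d_B(w,w')<0$.*

*Proof.* By Lemma 8, there are series $v_i$ and coefficients $\lambda_i$ with $\sum_{i,j}\lambda_i\lambda_jB(v_i,v_j)<0$. By continuity and scaling, we may take the $\lambda_i$ to be integers.

Form one list containing $\lambda_i$ copies of $v_i$ for each positive $\lambda_i$, and another containing $-\lambda_i$ copies of $v_i$ for each negative $\lambda_i$. Add the series $o$ to both, so that neither is empty. Join the members of each list with gaps $o^m$ to obtain $w$ and $w'$. Three applications of Lemma 7 give
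$$\lim_{m\to\infty}d_B(w,w')=\sum_{i,j}\lambda_i\lambda_jB(v_i,v_j)<0.$$
Fix a large $m$, and append copies of $o$ to the shorter series. This does not change $d_B$. ∎

We can now answer the first question from the introduction.

**Theorem 10.** *For every cost $c$ on any set $\mathcal X$ and every $\gamma>0$, the following are equivalent:*

1. *$D_\gamma(x,y)\ge0$ for all series $x,y$.*
2. *$D_\gamma(x,y)\ge0$ for all series $x,y$ of equal length.*
3. *$\chi=1/(1+e^{c/\gamma})$ is positive definite on $\mathcal X$.*
4. *$K$ is positive definite on the set of all series.*

*Proof.* The implication (1)⇒(2) is trivial, (3)⇒(4) is Proposition 2, and (4)⇒(1) is the Cauchy–Schwarz inequality.

Assume statement (2), and let $F\subseteq\mathcal X$ be finite. Choose $o\in F$ to maximise $k(o,o)$. Non-negativity on series of length one gives $k(a,a')^2\le k(a,a)k(a',a')\le k(o,o)^2$, so $o$ is a base point. Suppose that $\chi$ is not positive definite on $F$, and take $w,w'$ from Proposition 9. Equation (6) with $\ell=0$ reads
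$$D_\gamma(o^nwo^n,\,o^nw'o^n)=\frac{\gamma\tau_n}{2}\,d_B(w,w')+O(1/n).$$
Since $\tau_n=\Theta(n^{-1/2})$, this is negative for large $n$, a contradiction. ∎

### 3.3 A linear rate of violation

The negative values just constructed are of order $n^{-1/2}$, so one might hope that some invalid costs are nearly valid. The next theorem rules this out. We repeat the defect many times, and separate the copies by long runs of a second point so that their contributions add up.

**Theorem 11.** *Let $c$ be standard, and suppose that $\chi$ is not positive definite on a finite set $F$. Then there are series $x,y$ over $F$ with $|x|=|y|$, and constants $\lambda>0$ and $C$, such that*
$$D_\gamma(x^r,y^r)\le-\lambda r+C\qquad\text{for all }r\ge1.$$

*Proof.* The cost is not identically zero on $F$, so we can choose $o,a\in F$ with $c(o,a)>0$. Use $o$ as the base point, take $w,w'$ from Proposition 9, and let $m=|w|=|w'|$. For large $n$, set $\ell=\lfloor n^{1/5}\rfloor$ and
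$$A=o^{n+\ell}wo^{n+\ell},\qquad A'=o^{n+\ell}w'o^{n+\ell},\qquad N=|A|,\qquad R=a^N.$$
Let $s=\sqrt2-1$ and $Q(x,y)=s^{|x|+|y|-2}K(x,y)$. We will show that for $u,v\in\{A,A'\}$,
$$\log Q\big((uR)^r,(vR)^r\big)=r\Big(\log Q(u,v)+\zeta_n+O(\ell^2/n)\Big)+O_n(1),\tag{8}$$
where $\zeta_n$ does not depend on $u,v$, and both error bounds are uniform in $r$. Since $D_\gamma=-\gamma\,\Pi\log Q$, equations (6) and (8) give
$$D_\gamma\big((AR)^r,(A'R)^r\big)=r\Big(\frac{\gamma\tau_n}2\,d_B(w,w')+O(n^{-3/5})\Big)+O_n(1).$$
Fixing a large $n$ then proves the theorem.

*Step 1: a killed walk.* Consider a walk on the lattice that starts at $(1,1)$ and takes the steps $(1,0)$, $(0,1)$, $(1,1)$ with probabilities $s,s,s^2$, which sum to one. At each cell $(i,j)$ it is killed with probability $1-k(x_i,y_j)$. Then $Q(x,y)$ is the probability that it visits $(|x|,|y|)$ and survives there.

As $\theta^2=1/2$, we have $sZ(o)=1$. Deleting copies of $o$ therefore does not change the ratio $Q/\kappa$. By Lemma 6, $Q(u,v)=\Theta(n^{-1/2})$, and deleting at most $\ell$ entries from each end of $u$ and $v$ changes $Q(u,v)$ by a factor in $[(1+\eta)^{-1},1+\eta]$, where $\eta=O(\ell^2/n)$. Both statements also hold for $Q(R,R)$, since $K(a^i,a^j)=K(o^i,o^j)$.

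*Step 2: legs.* Run the walk on the infinite periodic series $uRuR\cdots$ and $vRvR\cdots$. Divide the lattice into $N\times N$ squares indexed by $(i,j)$ with $i,j\ge0$. Call a square *matched* if $i\equiv j\pmod 2$, and call $(i+j)/2$ its *level*. A matched square compares either $u$ with $v$ or $R$ with $R$.

A *leg* runs from the walk's arrival in one matched square until its arrival, alive, in the next matched square it visits. Every leg raises the level by a positive integer. A leg is *short* if it visits at most $\ell$ cells of unmatched squares, and *long* otherwise.

*Step 3: short legs.* Since $\ell+1<N$, a short leg from square $(i,j)$ ends in square $(i+1,j+1)$. It leaves the first square within $\ell$ rows and columns of its final corner, and enters the second within $\ell$ rows and columns of its initial corner. Every unmatched cell on the way compares $o$ with $a$.

For each possible exit cell $f$, let $H(f)$ be the probability that a walk which has survived at $f$ leaves the square at its next step and completes a short leg. Put $H=\sum_fH(f)$. This number is the same for all matched squares and all $u,v$, and $s^2\le H\le(\ell+1)^2$.

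Suppose a leg starts within $\ell$ rows and columns of an initial corner. By Step 1, the probability that it is completed and is short equals $H\,Q(u,v)$ or $H\,Q(R,R)$, according to the type of square, up to a factor of $1+\eta$. Restricting to walks with $2r-1$ short legs gives
$$Q\big((uR)^r,(vR)^r\big)\ge(1+\eta)^{-2r}H^{2r-1}Q(u,v)^rQ(R,R)^r.\tag{9}$$

Let $\mu=(1+\eta)H\sqrt{Q(u,v)Q(R,R)}$. Then $\mu=\Omega(n^{-1/2})$, and $\mu\le1$ for large $n$. From any entry cell, the probability of completing $t\ge0$ consecutive short legs is at most $\mu^{t-2}$. Indeed, all legs but the first start near a corner, and the two types of square alternate, so each successive pair of these legs has conditional probability at most $\mu^2$.

*Step 4: long legs.* From any cell, the next $2m$ steps are all diagonal with probability $s^{4m}$. At most $2m$ of the resulting $2m+1$ cells involve an entry of $w$ or $w'$. If all these cells are unmatched, one of them compares $o$ with $a$, and kills the walk with probability $1-k(o,a)>0$. Hence the probability of surviving $h$ consecutive unmatched cells is at most $C_1e^{-h/C_1}$, where $C_1\ge1$ is independent of $n$.

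A long leg with $h>\ell$ unmatched cells raises the level by some $j\le1+h/N\le2h/\ell$. From any entry cell, the probability of a long leg that raises the level by $j$ is therefore at most $\varepsilon^j$, where $\varepsilon=C_1e^{-\ell/(2C_1)}$.

*Step 5: summation.* To reach the final cell, the walk must complete legs that raise the level by $2r-1$ in total. Record the sequence of legs, noting which are long and how much each raises the level. Suppose a record has $t$ short legs and $e$ long legs, and that the long legs raise the level by $J\ge e$ in total. The short legs form at most $e+1$ runs. By the strong Markov property, the record has probability at most
$$\mu^{t-2(e+1)}\varepsilon^J\le\mu^{-2}\,\mu^t\,(\varepsilon/\mu^2)^J.$$
A record is determined by a string of length $2r-1$ over three symbols: short leg, start of a long leg, and continuation of a long leg. Summing over all strings gives
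$$Q\big((uR)^r,(vR)^r\big)\le\mu^{-2}\big(\mu+2\varepsilon/\mu^2\big)^{2r-1}.\tag{10}$$
Finally, $\varepsilon/\mu^3$ decays faster than any power of $n$. Thus (9) and (10) give (8), with $\zeta_n=\log\big(H^2Q(R,R)\big)$. ∎

The linear rate is the worst possible. For a standard cost and series of length $n$, we have $K(x,x)\ge1$, $K(y,y)\ge1$ and $Q(x,y)\le1$, so $D_\gamma(x,y)\ge-2\gamma n\log(1+\sqrt2)$.

### 3.4 Hilbert space embeddings

Castro et al. (2023) treat positivity and embeddability of a reduced distance as separate questions. For soft-DTW, the first implies the second.

**Corollary 12.** *If $c$ is valid at temperature $\gamma$, then $\sqrt{1-e^{-D_\gamma/\gamma}}$ is a pseudometric that embeds isometrically in a Hilbert space. If in addition $c$ is standard and positive off the diagonal, then $D_\gamma(x,y)=0$ only when $x=y$.*

*Proof.* By Theorem 10, the feature map (2) exists, and
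$$1-e^{-D_\gamma(x,y)/\gamma}=\frac12\left\|\frac{\Phi(x)}{\|\Phi(x)\|}-\frac{\Phi(y)}{\|\Phi(y)\|}\right\|^2.$$
If this vanishes, the components of lowest degree, $\bigotimes_t\varphi(x_t)$ and $\bigotimes_t\varphi(y_t)$, are proportional. For a standard cost this gives $|x|=|y|$ and $\prod_t\chi(x_t,y_t)=2^{-|x|}$, so $c(x_t,y_t)=0$ for all $t$. ∎

## 4 Evaluation of common costs

Theorem 10 replaces a question about series of all lengths by a question about the ground set. When that set is finite, one eigenvalue computation decides it. We now apply the criterion to continuous ground sets. By Theorem 11, every standard cost shown to be invalid below fails at a linear rate, on series that take finitely many values.

### 4.1 Validity at a fixed temperature

Our first result uses a classical argument about analytic characteristic functions (Lukacs, 1970).

**Proposition 13.** *Suppose there are points $(a_t)_{t\in\mathbb R}$ with $c(a_t,a_{t'})=h(t-t')$, where $h$ extends to a non-constant entire function. Then $c$ is invalid at every temperature.*

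*Proof.* The function $h$ is even and real on $\mathbb R$, so it is real on the imaginary axis. Hence $f=1/(1+e^{h/\gamma})$ is holomorphic near that axis, and takes values in $(0,1)$ on it.

Suppose that $c$ is valid. By Theorem 10 and (F1), $f(t)=\int\cos(t\xi)\,\sigma(d\xi)$ for a finite positive measure $\sigma$. As $f$ is smooth at zero, all even moments $m_{2j}$ of $\sigma$ are finite, and $y\mapsto f(iy)$ has Taylor series $\sum_jm_{2j}y^{2j}/(2j)!$.

By Pringsheim's theorem, a power series with non-negative coefficients and finite radius of convergence has a singularity on the positive real axis. So this series converges everywhere, and equals $f(iy)\le1$ for all real $y$. This forces $m_2=0$, which makes $f$ constant, a contradiction. ∎

This covers the cosine cost $1-\langle a,a'\rangle$ on spheres and the cost $1-e^{-\|a-a'\|_2^2}$. It also covers the squared Euclidean cost in every dimension, with any constant added.

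For the squared Euclidean cost itself, three scalar values suffice. Choose $t$ with $k(0,t)=5/6$. The quadratic form of $\chi$ on $(-t,0,t)$, evaluated at $(1,-20/11,1)$, equals $\frac{3171}{1921}-\frac{200}{121}<0$. Two values never suffice for a standard cost, since $\chi\le1/2$ with equality on the diagonal.

Blondel et al. (2021) proved that the Manhattan cost is valid in dimension one. We can now decide all dimensions.

**Proposition 14.** *At any temperature, the cost $\|a-a'\|_1$ on $\mathbb R^d$ is valid if and only if $d\le2$.*

*Proof.* By scaling and restriction, it suffices to treat $\gamma=1$ and $d\in\{2,3\}$. Let $h(u)=1/(1+e^u)$ and $f(a)=h(\|a\|_1)$. Then
$$\hat f(\xi)=2^d\int_0^\infty h(u)\,C_\xi(u)\,du,$$
where $C_\xi$ is the convolution on $[0,\infty)$ of the functions $\cos(\xi_iu)$, $1\le i\le d$.

For $d=2$ and $\xi_1>\xi_2>0$, we have $C_\xi(u)=(\xi_1\sin\xi_1u-\xi_2\sin\xi_2u)/(\xi_1^2-\xi_2^2)$. The standard integral $\int_0^\infty h(u)\sin(\omega u)\,du=\frac1{2\omega}-\frac{\pi}{2\sinh\pi\omega}$ gives
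$$\hat f(\xi)=\frac{2}{\xi_1^2-\xi_2^2}\left(\frac{\pi\xi_2}{\sinh\pi\xi_2}-\frac{\pi\xi_1}{\sinh\pi\xi_1}\right)>0.$$
By symmetry and continuity, $\hat f\ge0$ everywhere.

For $d=3$, take $\xi_i=\sqrt{i\lambda}$ for $i=1,2,3$. Expanding the Laplace transform $z^3/\prod_i(z^2+\xi_i^2)$ in partial fractions gives
$$C_\xi(u)=\frac1\lambda\Big(-\frac12\cos\xi_1u+2\cos\xi_2u-\frac32\cos\xi_3u\Big).$$
Since $h'(0)=-\frac14$ and $h'''(0)=\frac18$, integration by parts gives
$$\int_0^\infty h(u)\cos(\omega u)\,du=\frac1{4\omega^2}+\frac1{8\omega^4}+O(\omega^{-6}).$$
Hence $\hat f(\xi)=-\frac1{6\lambda^3}+O(\lambda^{-4})$, which is negative for large $\lambda$. Both conclusions now follow from (F1) and Theorem 10. ∎

Next, consider the cost associated with the modified Gaussian kernel of Cuturi et al. (2007):
$$c_{\log}=\delta+\log(2-e^{-\delta}),\qquad\delta=\tfrac12\|a-a'\|_2^2.$$
Proposition 3 of Blondel et al. (2021) states that this cost is valid for every $d$ and every $\gamma>0$. That statement requires a correction.

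**Proposition 15.** *The cost $c_{\log}$ is valid at temperature $\gamma$ in every dimension if and only if $\gamma=1$.*

*Proof.* Put $\beta=1/\gamma$, so that $\chi=f(\delta)$ with $f(\delta)=1/(1+(2e^\delta-1)^\beta)$. By Theorem 10 and (F2), we must decide when $f$ is completely monotone. For $\beta=1$ it is, since $f=\frac12e^{-\delta}$.

Conversely, suppose $f$ is completely monotone, and hence log-convex. As $\delta\to0$,
$$\log f(\delta)=-\log2-\beta\delta-\tfrac12\beta(\beta-1)\delta^2+O(\delta^3),$$
so $\beta\le1$. If $\beta<1$, then as $\delta\to\infty$,
$$e^{\beta\delta}f(\delta)=2^{-\beta}-2^{-2\beta}e^{-\beta\delta}+o(e^{-\beta\delta}).$$
The left-hand side is convex, and a convex function cannot approach a finite limit at infinity from below. ∎

The rescaled cost $\gamma\,c_{\log}$ is valid at temperature $\gamma$. With that rescaling, however, the distribution over alignments no longer depends on $\gamma$.

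### 4.2 Validity at all temperatures

Proposition 15 leaves us without a differentiable cost whose temperature can be tuned freely. The next theorem supplies one, and limits how smooth such a cost can be.

**Theorem 16.**

1. *There is an absolute constant $p_0>1$ such that, for all $0<p\le p_0$, the cost $\|a-a'\|_2^p$ is valid in every dimension and at every temperature. This includes the Euclidean distance. For $1<p\le p_0$, the divergence is continuously differentiable.*
2. *Let $c$ be a standard cost on $\mathbb R^d$ with a locally Lipschitz gradient. If $c$ is valid at every temperature, then $c\equiv0$.*

*Proof.* For the first part, take $\gamma=1$ by scaling, and put $\nu=p/2$. By Theorem 10 and (F2), it suffices to show that $f_\nu(u)=1/(1+e^{u^\nu})$ is completely monotone. By (F3), it is enough to do so for a single $\nu_0>1/2$, because $f_\nu(u)=f_{\nu_0}(u^{\nu/\nu_0})$. Again by (F3), it is enough to show that
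$$(-\log f_\nu)'(u)=\frac\nu2\Big(u^{\nu-1}+u^{\nu-1}\tanh(u^\nu/2)\Big)\tag{11}$$
is completely monotone for $\nu=\nu_0$.

Let $\nu\in[1/2,3/5]$, and let $\mathcal C$ consist of the two rays $\arg z=\pm2\pi/3$, oriented upwards. If $|\arg z|\le2\pi/3$, then $z^\nu$ lies in the sector $|\arg v|\le2\pi/5$. On this sector, $\tanh v$ and $v\,\mathrm{sech}^2v$ are holomorphic and bounded. For $\lambda>0$, define
$$I(\nu,\lambda)=\frac1{2\pi i}\int_{\mathcal C}e^zz^{\nu-1}\tanh(\lambda z^\nu)\,dz,$$
which is real by conjugate symmetry. Fubini's theorem and Cauchy's formula give
$$\int_0^\infty e^{-ut}\,t^{-\nu}I(\nu,t^{-\nu}/2)\,dt=\frac1{2\pi i}\int_{\mathcal C}\frac{z^{\nu-1}\tanh(z^\nu/2)}{u-z}\,dz=u^{\nu-1}\tanh(u^\nu/2).$$
So (11) is the Laplace transform of
$$\frac\nu2\,t^{-\nu}\left(\frac1{\Gamma(1-\nu)}+I(\nu,t^{-\nu}/2)\right).\tag{12}$$

At $\nu=1/2$ we have
$$\frac{\tanh(\sqrt u/2)}{\sqrt u}=\sum_{j\ge1}\frac4{u+(2j-1)^2\pi^2},$$
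which is completely monotone. By uniqueness of Laplace transforms, $I(1/2,\lambda)\ge0$ for all $\lambda>0$.

The derivative in $\nu$ of the integrand of $I$ is $e^zz^{\nu-1}(\log z)(\tanh v+v\,\mathrm{sech}^2v)$, where $v=\lambda z^\nu$. Since $|e^z|=e^{-|z|/2}$ on $\mathcal C$, we get $|\partial_\nu I|\le C$ uniformly in $\lambda>0$ and $\nu\in[1/2,3/5]$. The bracket in (12) is therefore at least $1/\Gamma(2/5)-C(\nu-1/2)$. This is positive for some $\nu_0>1/2$, and we set $p_0=2\nu_0$. For $p>1$ the cost is continuously differentiable, and hence so is $D_\gamma$.

For the second part, Theorem 10 shows that $\chi$ is positive definite for every $\gamma$. As $\gamma\to\infty$, we have $\chi=\frac12-\frac c{4\gamma}+O(\gamma^{-3})$ pointwise, so $c$ is of negative type. By (F4), $c(a,a')=\|\varphi(a)-\varphi(a')\|^2$.

The gradient of $c$ vanishes on the diagonal, where $c$ is minimal. Hence $c(a,a')=O(\|a-a'\|_2^2)$ on bounded sets, and $\varphi$ is locally Lipschitz. If $c\not\equiv0$, then $\varphi$ is non-constant along some line $(a_t)$. A locally Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. So $t\mapsto\varphi(a_t)$ has a derivative $v\ne0$ at some $t_0$, and
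$$\lim_{\gamma\to0}\frac1\gamma\,c\big(a_{t_0+\sqrt\gamma t},\,a_{t_0+\sqrt\gamma t'}\big)=\|v\|^2(t-t')^2.$$
Thus $1/(1+e^{\|v\|^2(t-t')^2})$ is a pointwise limit of positive definite functions. By Theorem 10, this contradicts Proposition 13. ∎

## 5 Discussion

The results give direct guidance on the choice of cost. With the Euclidean distance, or a slightly larger power of it, the target series is the unique minimiser of the loss at every temperature. With the squared Euclidean or cosine cost, there is no temperature at which this holds for all targets. By Theorem 11, adding a term that is sublinear in the length does not restore non-negativity.

Our characterisation concerns series of unrestricted length. The series built in Proposition 9 may be very long, and the rate $\lambda$ in Theorem 11 may be small, so an invalid cost can still behave well on a particular dataset. We have not determined the shortest length at which a given cost fails, or the largest admissible $p_0$.

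For the sharp divergence $S_\gamma$ of Blondel et al. (2021), which applies $\Pi$ to the expected cost of an alignment, we obtain only a necessary condition. For series of equal length, differentiating in the inverse temperature gives $D_\gamma/\gamma=\int_0^{1/\gamma}S_{1/\beta}\,d\beta$. So if $S_{\gamma'}\ge0$ for all $\gamma'\ge\gamma$, then $\chi$ is positive definite at temperature $\gamma$. It would also be interesting to apply defect kernels to other elastic losses, such as the Soft-MSM divergence of Holder & Bagnall (2026).

## 6 Conclusion

We have shown that the soft-DTW divergence is non-negative exactly when $1/(1+e^{c/\gamma})$ is positive definite. For standard costs this gives a dichotomy: either the divergence is a monotone function of a Hilbert space distance, or it is negative at a linear rate. The main step was to express soft-DTW through an independent coupling, under which distant defects contribute additively. This allows a comparison of just two series to detect any negative quadratic form of the underlying kernel.

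## References

*Better than a perfect match? When soft-DTW divergences reward distortion.* arXiv:2612.28056, 2026.

C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups.* Springer, 1984.

M. Blondel, A. Mensch, and J.-P. Vert. Differentiable divergences between time series. *AISTATS*, 2021. arXiv:2010.08354.

P. S. Castro, T. Kastner, P. Panangaden, and M. Rowland. MICo: Improved representations via sampling-based state similarity for Markov decision processes. *NeurIPS*, 2021.

P. S. Castro, T. Kastner, P. Panangaden, and M. Rowland. A kernel perspective on behavioural metrics for Markov decision processes. *TMLR*, 2023.

M. Cuturi. Fast global alignment kernels. *ICML*, 2011.

M. Cuturi and M. Blondel. Soft-DTW: a differentiable loss function for time-series. *ICML*, 2017.

M. Cuturi, J.-P. Vert, Ø. Birkenes, and T. Matsui. A kernel for time series based on global alignments. *ICASSP*, 2007. arXiv:cs/0610033.

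J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

C. Holder and A. Bagnall. Soft-MSM: Differentiable context-aware elastic alignment for time series. arXiv:2605.00069, 2026.

E. Lukacs. *Characteristic Functions*, 2nd edition. Griffin, 1970.

H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 1978.

R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions*, 2nd edition. De Gruyter, 2012.

Tanaka, 2026. Cited as reported in Section 8 of arXiv:2612.28056.

## Appendix A: Extra technical results

*Proof of Lemma 5.* The variable $S-T$ is a sum of $n$ independent differences of two independent geometric variables. Each difference has characteristic function
$$\phi(\xi)=\left|\frac{1-\theta}{1-\theta e^{i\xi}}\right|^2=\left(1+\frac{2\theta(1-\cos\xi)}{(1-\theta)^2}\right)^{-1}.$$
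There is a constant $C_0$, depending only on $\theta$, such that $e^{-C_0\xi^2}\le\phi(\xi)\le e^{-\xi^2/C_0}$ on $[-\pi,\pi]$. Fourier inversion gives
$$p_n(j)=\frac1{2\pi}\int_{-\pi}^\pi\phi(\xi)^n\cos(j\xi)\,d\xi,$$
so $p_n(0)=\Theta(n^{-1/2})$. Since $0\le1-\cos(j\xi)\le j^2\xi^2/2$, we also have
$$0\le p_n(0)-p_n(j)\le\frac{j^2}{4\pi}\int_{\mathbb R}\xi^2e^{-n\xi^2/C_0}\,d\xi=O(j^2n^{-3/2}).$$
Dividing by $p_n(0)$ completes the proof. ∎
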